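# Detecting and Counting Motifs of Sparse GGMs over Multiple Access Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $d$ local machines observes one coordinate of a sparse Gaussian Graphical Model (GGM). The machines reach a central machine through a Gaussian multiple access channel with a fixed number of antennas, over which learning the graph takes $\Omega(d)$ channel uses. We ask how many uses are needed to detect a small pattern, or to estimate a quantity such as the number of edges, and we find the answer over all codes up to logarithmic factors. Detecting $T$ copies of a pattern on at least three vertices takes $d/T^{1/q}$ uses, where $q$ is the largest trace of a nonnegative diagonal matrix dominated by the pattern's precision matrix. A digital scheme attains this rate. For two-vertex patterns, uncoded transmission can succeed with a constant number of uses while every digital scheme needs a power of $d$. We also determine the cost of estimating every additive graph parameter when the components of the model come from a finite list.

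## I. Introduction

In a large sensor network, the conditional dependencies among the sensors are often described by a GGM. This is a normal distribution $\mathcal N(0,Q)$ whose graph has an edge at each nonzero off-diagonal entry of $Q^{-1}$. Tavassolipour et al. [1] considered learning the graph when each local machine holds one coordinate and all machines share a wireless channel. They proposed a digital *Signs method* and an analog *Uncoded method*, and found in simulations that the first performs better.

Their channel matrix is invertible, so the receiver needs one antenna per machine. With a fixed number of antennas, a channel use carries $O(\ln d)$ nats, whereas specifying even a perfect matching takes order $d\ln d$ nats. Learning the graph then needs $\Omega(d)$ uses. This paper asks what can be found out about the model with fewer, and whether digital or uncoded transmission is the right tool.

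We propose two schemes. In the *Censored Signs method*, a machine sends its signs only if its first few samples are unusually large. Correlated machines tend to pass this test together, so they select one another without knowing the graph. In the *Uncoded Moments method*, all machines simultaneously send a Hermite polynomial of a sample, and the receiver measures the energy of the sum.

Our main result is a converse showing that no joint source-channel code improves on these two schemes by more than logarithmic factors. Computation over the air can give a polynomial gain for patterns on two vertices, and for no larger pattern. One consequence is that, in certain forests of paths, the sparsity of $Q$ can be estimated with $O(1)$ channel uses, while the sparsity of $Q^{-1}$ requires an exponent of $d$ as close to one as we like.

Section II discusses earlier work and Section III defines the tasks. Sections IV and V analyze the two methods, and Section VI proves their optimality. Section VII works out examples, and Section VIII concludes.

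## II. Related Work

The guarantees in [1] build on [2] and are sufficient conditions for recovering the whole graph. Testing a GGM without learning it is studied in [3], with correlation queries as the cost. For a known pair of terminals, Hadar et al. [4] determine the communication needed to estimate a correlation, and Salehkalaibar and Wigger [5] study hypothesis testing over a multiple access channel. In our problem nobody knows which machines are correlated.

The closest results concern graphs whose edges are observed directly. Klusowski and Wu [6] show that, in bounded-degree graphs, independent vertex sampling needs a fraction $T^{-1/t}$ of the vertices to count $T$ copies of a $t$-vertex pattern. Combined with the Signs method, this gives about $d/T^{1/t}$ channel uses. Our exponent is strictly better for every pattern.

Kallaugher, Kapralov and Price [7] determine the sketching complexity of subgraph counting when the players hold edges. Their exponent is set by the fractional vertex cover number. Our hard instances adapt the hidden parity construction of [7] and [8]. Here, however, no machine sees an edge, and the exponent depends continuously on the correlations. Our analysis rests on the covariance of posterior means and on the Gaussian Hölder inequality of Chen, Dafnis and Paouris [9].

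Both methods use known ideas. Censoring sensors were introduced in [10]. Making correlated parties agree through rare events underlies [11] and [12]. Gains from computing over the air are established in [13] and [14]. Estimating a second moment from the energy of a sum is the idea of [15], and sums of eigenfunctions appear in the broken sample problem [16].

## III. Problem Formulation

There are $n$ i.i.d. samples from $\mathcal N(0,Q)$, where $Q\succ0$ is $d\times d$ with unit diagonal. Machine $j$ holds $\mathbf x_j=(x_j^{(1)},\dots,x_j^{(n)})$. A scheme may choose $n$ freely. We write $Q_S$ for the principal submatrix indexed by $S$, and keep one condition from [1].

**Assumption 1 (Covariance Control).** $\max_j\sum_k|Q_{jk}|\le\kappa$ for a constant $\kappa$.

The nonzero patterns of $Q$ and $Q^{-1}$ have the same connected components. A *motif* is a connected positive definite $t\times t$ correlation matrix $K$ with $t\ge2$, taken up to relabeling. A *copy* of $K$ is a set $S$ with $Q_S=K$ in some ordering, and $\#(K,Q)$ is the number of copies. We take $\kappa$ large enough that the motifs in question satisfy Assumption 1.

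**Detection.** Given $K$ and an integer $T\ge1$, decide between the following hypotheses.

- $\mathcal H_0$: every component of the graph has fewer than $t$ vertices.
- $\mathcal H_1$: $\#(K,Q)\ge T$.

**Estimation.** Let $\mathcal K$ be a finite list of motifs that contains every motif occurring as a principal submatrix of a member. Let $\mathcal Q(\mathcal K)$ be the set of models whose components are isolated vertices or members of $\mathcal K$. A parameter $F$ is *additive* if it is invariant under relabeling and $F(Q\oplus Q')=F(Q)+F(Q')$, with $F(\emptyset)=0$. Examples are $\ln\det Q$ and the numbers of edges, triangles and components. The task is to estimate $F(Q)$ within $\epsilon d$ for every $Q\in\mathcal Q(\mathcal K)$.

For a $t\times t$ correlation matrix $K$, define

$$\widehat F(K)=\sum_{S\subseteq[t]}(-1)^{t-|S|}F(K_S).\tag{1}$$

By additivity, $\widehat F$ vanishes on disconnected matrices. Möbius inversion therefore gives, on $\mathcal Q(\mathcal K)$,

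$$F(Q)=dF(1)+\sum_{K\in\mathcal K}\widehat F(K)\,\#(K,Q),\tag{2}$$

where $F(1)$ is the value on a single vertex.

### A. Channel Model

One channel use produces $\mathbf y=H\mathbf s+\mathbf z$, where $H\in\mathbb C^{m\times d}$ and $\mathbf z\sim\mathcal{CN}(0,I_m)$. The matrix $H$ is known to all parties and satisfies $|H_{ij}|\le A$ and $|H_{1j}|\ge1/A$. There is no feedback.

All parties share a random seed $\omega$, independent of the data. Over $N$ uses, machine $j$ sends an arbitrary function $\mathbf s_j\in\mathbb C^N$ of $(\mathbf x_j,\omega)$ with $\mathbb E\|\mathbf s_j\|^2\le Np$. The central machine answers from $\omega$ and the received block $Y$. We denote by $N^*$ the least $N$ for which a task can be solved with probability at least $0.9$ for every allowed $Q$.

A scheme is *digital* if each $\mathbf s_j$ is a function of $\omega$ and a discrete message $W_j=W_j(\mathbf x_j,\omega)$, and the tuple of messages can be decoded with probability at least $0.99$ when $Q=I$.

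Suppose machine $j$ sends $\sqrt p\,u_j/(AH_{1j})$, where $u_j$ is real and $\mathbb Eu_j^2\le1$. The power constraint holds, and the first antenna yields

$$v=\sum_ju_j+\zeta,\qquad \zeta\sim\mathcal N(0,\tau^2),\quad\tau^2=A^2/(2p).\tag{3}$$

Both methods use the channel only through (3).

Throughout, $d$ is large. Positive constants $c,C$ may depend on $K,\mathcal K,F,\kappa,m,A,p$ and the error probability, but not on $d,n,T,\epsilon$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln d$.

### B. The Exponent of a Motif

Call $w\in[0,\infty)^t$ *admissible* if $\operatorname{diag}(w)\preceq K^{-1}$, and set

$$q=q(K)=\max\Big\{\sum_aw_a:\ w\text{ admissible}\Big\}.\tag{4}$$

Put $\bar q=q$ if $t\ge3$, and $\bar q=1$ if $t=2$. For $t=2$ with correlation $\rho$, (4) gives $q=2/(1+|\rho|)$.

**Lemma 1.** *Admissible vectors have entries at most one, and the following hold.*

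*(a) $q$ is the minimum of $\operatorname{tr}(V^TK^{-1}V)$ over $t\times t$ matrices $V$ whose rows have norm at least one.*

*(b) $1<q<t$.*

*(c) Some admissible $w'$ has all entries at most $1/2$ and sum $2\bar q/(1+\bar q)$.*

*Proof.* The dual of (4) minimizes $\operatorname{tr}(K^{-1}R)$ over $R\succeq0$ with $R_{aa}\ge1$. Both programs are strictly feasible, so their values agree and are attained. Writing $R=VV^T$ gives (a).

Admissibility is equivalent to $\operatorname{diag}(w)^{1/2}K\operatorname{diag}(w)^{1/2}\preceq I$. The diagonal of this matrix shows that $w_a\le1$, and its trace shows that every probability vector is admissible. A constant vector gives $q\ge t/\lambda_{\max}(K)>1$. The value $q=t$ would force $K\preceq I$, hence $K=I$. This proves (b).

For $t=2$, take $w'=(1/2,1/2)$. For $t\ge3$, let $w$ be optimal and put $u_a=(1+q)/2-w_a\ge0$. We have $t(1+q)\ge4q$, which is clear for $t\ge4$ and follows from $q<3$ for $t=3$. Hence $\sum_au_a\ge q$. Set

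$$w'=\frac{1}{1+q}\,w+\frac{q}{1+q}\,\frac{u}{\sum_au_a}.$$

This is a convex combination of admissible vectors with the required sum, and $w'_a\le(w_a+u_a)/(1+q)=1/2$. ∎

## IV. Censored Signs Method

Fix $K$ and $\beta\in(0,1]$. Machine $j$ is *active* if

$$\sum_{i=1}^t\big(x_j^{(i)}\big)^2\ge\gamma^2.$$

The threshold $\gamma\geq 0$ is chosen so that the machines of a copy of $K$ are all active with probability exactly $\beta$. Let $\alpha$ be the probability that a single machine is active.

**Lemma 2.** $\alpha\le C\beta^{1/q}\ln^C(e/\beta)$.

*Proof.* If $\gamma\le1$, then $\beta\ge c$ and the claim is trivial. Let $\gamma>1$. The first $t$ samples of a copy form a $t\times t$ matrix $X$, with one row per machine and density proportional to $\exp(-\frac12\operatorname{tr}X^TK^{-1}X)$.

Let $V$ attain the minimum in Lemma 1(a). On the Frobenius ball of radius $1/\gamma$ about $(\gamma+1/\gamma)V$, every row has norm at least $\gamma$, and $\operatorname{tr}X^TK^{-1}X\le q\gamma^2+C$. Together with the chi-square tail bound, this gives

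$$c\gamma^{-t^2}e^{-q\gamma^2/2}\le\beta\le\alpha\le C\gamma^te^{-\gamma^2/2}.$$

The last two inequalities imply $\gamma^2\le C\ln(e/\beta)$. The first and last imply $\alpha\le C\gamma^t(\beta\gamma^{t^2})^{1/q}$. ∎

Let $\eta$ be the smallest gap between distinct numbers among $0$ and the entries of the motifs in question. Let $Z$ be the number of copies of $K$ whose machines are all active.

**Lemma 3.** *Under Assumption 1, $\#(K,Q)\le Cd$ and $\operatorname{Var}Z\le C\beta\,\#(K,Q)$.*

*Proof.* A copy can be grown from any of its vertices by repeatedly adding a vertex whose correlation with an earlier one is at least $\eta$ in absolute value. Thus each vertex lies in at most $D=(t\kappa/\eta)^{t-1}$ copies.

The maximal correlation between functions of two jointly Gaussian vectors equals their largest canonical correlation [17, Ch. 10]. The activity indicators of copies $S,S'$ therefore have covariance at most

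$$\beta\,\big\|K^{-1/2}Q_{SS'}K^{-1/2}\big\|\le\frac{\beta}{\lambda_{\min}(K)}\sum_{j\in S,\,k\in S'}|Q_{jk}|.$$

For fixed $S$, the sum over $S'$ is at most $\beta t\kappa D/\lambda_{\min}(K)$. ∎

An active machine forms a packet consisting of a pilot symbol $1$, its index in binary, and the signs of $n_0$ samples. If $f_{jk}$ is the fraction of agreeing signs of machines $j$ and $k$, then $\widehat Q_{jk}=-\cos(\pi f_{jk})$ satisfies [1, Lemma 1]

$$\Pr\big(|\widehat Q_{jk}-Q_{jk}|\ge\eta/3\big)\le2\exp\big(-2n_0\eta^2/(9\pi^2)\big).$$

With $n_0=\lceil C\ln d\rceil$, all pairs are accurate to $\eta/3$ with probability $1-o(1)$.

Packets are sent by random access. Fix a small $\delta>0$. There are $\lceil2\log_2d\rceil$ rounds of $J=\lceil2d\alpha/\delta\rceil$ slots, and each active machine uses one uniformly random slot per round. Every symbol is repeated $\lceil C\ln d\rceil$ times through (3), so rounding recovers all the integer sums with probability $1-o(1)$. A slot whose pilots sum to one contains exactly one packet.

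With probability at least $1-\delta$, at most $J/2$ machines are active. In that case each of them is alone in its slot with probability at least $1/2$ in every round. Hence all packets arrive with probability at least $1-\delta-o(1)$, using

$$N=O\big((1+d\alpha)\ln^3d\big)\tag{5}$$

channel uses. In particular, the method is digital. The central machine *accepts* a set $S$ of $t$ active machines if, in some ordering, $\widehat Q_S$ is entrywise within $\eta/2$ of $K$.

**Theorem 1.** *For any fixed error probability, the Censored Signs method has the following guarantees.*

*(a) For $T\le d$, it solves detection with $N=\tilde O(dT^{-1/q})$.*

*(b) For $K\in\mathcal K$ and $d^{-1/2}\le\epsilon\le1$, it estimates $\#(K,Q)$ within $\epsilon d$ on $\mathcal Q(\mathcal K)$ with $N=\tilde O\big(d(\epsilon^2d)^{-1/q}\big)$.*

*Proof.* Outside an event of probability $\delta+o(1)$, all packets arrive and all $\widehat Q_{jk}$ are accurate. Every active copy is then accepted.

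(a) Take $\beta=\min\{1,C_1/T\}$ and declare $\mathcal H_1$ if some set is accepted. Under $\mathcal H_0$ every $t\times t$ matrix $Q_S$ is disconnected. In every ordering it has a zero where $K$ does not, so no set is accepted. Under $\mathcal H_1$, either $\beta=1$ and $Z\ge T$, or Lemma 3 and Chebyshev's inequality give $\Pr(Z=0)\le C/C_1$.

(b) Take $\beta=\min\{1,C_1/(\epsilon^2d)\}$. By the definition of $\eta$, the accepted sets are exactly the active copies. The estimator $Z/\beta$ is unbiased. It is exact if $\beta=1$, and otherwise has variance at most $Cd/\beta=C\epsilon^2d^2/C_1$.

In both cases take $C_1$ large. Lemma 2 and (5) give the bounds on $N$. ∎

**Remark 1.** The method needs only $O(\ln d)$ samples. Part (a) also holds for the larger null hypothesis that no $Q_S$ is entrywise within a fixed positive distance of $K$.

## V. Uncoded Moments Method

Let $h_\ell$, $\ell\ge1$, be the Hermite polynomial of degree $\ell$, normalized to unit Gaussian variance. In the $i$th channel use, machine $j$ puts $u_j=h_\ell(x_j^{(i)})$ into (3). Let $v_i$ be the output, and define

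$$\Lambda_\ell=\sum_{j\ne k}Q_{jk}^\ell,\qquad\widehat\Lambda_\ell=\frac1N\sum_{i=1}^Nv_i^2-d-\tau^2.$$

**Lemma 4.** *The estimator $\widehat\Lambda_\ell$ is unbiased, with variance at most $9^\ell(\kappa d+\tau^2)^2/N$.*

*Proof.* Since $\mathbb Eh_\ell(x_j)h_\ell(x_k)=Q_{jk}^\ell$, we have $\mathbb Ev_i^2=d+\Lambda_\ell+\tau^2\le\kappa d+\tau^2$. The $v_i$ are independent Gaussian polynomials of degree at most $\ell$. Hypercontractivity [17, Ch. 5] gives $\mathbb Ev_i^4\le9^\ell(\mathbb Ev_i^2)^2$. ∎

**Theorem 2.** *Let $K$ have two vertices. For any fixed error probability, the Uncoded Moments method has the following guarantees.*

*(a) For $T\le d$, it solves detection with $N=O(d^2/T^2)$.*

*(b) For $K\in\mathcal K$ and $\epsilon\le1$, it estimates $\#(K,Q)$ within $\epsilon d$ on $\mathcal Q(\mathcal K)$ with $N=O(\epsilon^{-2})$.*

*Proof.* Let $\rho=K_{12}$. For (a), we have $\Lambda_2=0$ under $\mathcal H_0$ and $\Lambda_2\ge2T\rho^2$ under $\mathcal H_1$.

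For (b), choose a polynomial $g$ with $g(\rho)=1$ that vanishes at $0$ and at all other off-diagonal values occurring in $\mathcal K$. Then $\#(K,Q)=\frac12\sum_{j\ne k}g(Q_{jk})$ is a fixed linear combination of finitely many $\Lambda_\ell$. Both parts follow from Lemma 4 and Chebyshev's inequality. ∎

## VI. Optimality of the Two Methods

Fix an arbitrary scheme with $N\ge1$ uses. Silence any machine whose codeword has $\|\mathbf s_j\|^2>100dNp$. By Markov's inequality and a union bound, this changes every success probability by at most $0.01$. We work with the modified scheme from now on.

Split the machines into groups $\mathcal V_1,\dots,\mathcal V_t$ of size at least $\lfloor d/t\rfloor$. Split the noise into $t$ independent parts of variance $1/t$. Then $Y=U_1+\dots+U_t$, where $U_a$ is the received signal of group $a$ plus its part of the noise. The signal in $U_a$ or $Y$ has squared norm at most $100A^2pd^3mN$. Under any input distribution, each of these outputs therefore carries at most

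$$B=mN\ln(1+100tA^2pd^3)\le CN\ln d\tag{6}$$

nats about the inputs. Put $L=d/(4t)$ and $\nu=2B/L$.

### A. A Family of Random Models

Fix an integer $M\le L$. Choose $M$ disjoint *blocks*, each with one machine from every group, using independent uniform injections $[M]\to\mathcal V_a$.

Give every machine two candidate datasets $\mathbf x_j^+$ and $\mathbf x_j^-$. On each block, the $+$ candidates are $n$ i.i.d. samples of $\mathcal N(0,K)$, with coordinate $a$ going to group $a$. Different blocks are independent, and all other candidates are independent standard Gaussian vectors.

Machine $j$ observes $\mathbf x_j^{e_j}$, where the coins $e_j\in\{\pm1\}$ are drawn independently of the candidates given the blocks. Let $\chi_b$ be the product of the coins in block $b$. For $\sigma=\pm1$ and $0\le r\le M$, let $\mathbb P_{\sigma,r}$ be the law in which the coins are uniform subject to

$$\chi_1=\dots=\chi_r=\sigma.$$

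Given the blocks and coins, the data are i.i.d. samples of a GGM whose covariance is a direct sum of principal submatrices of $K$ and ones. Let $P_{\sigma,r}$ be the resulting law of $(Y,\omega)$. Note that $P_{+,0}=P_{-,0}$.

We use the following inequality [9, Theorem 1(i)]. Let $X_1,\dots,X_t$ be jointly Gaussian vectors, each standard, with joint covariance at most $\operatorname{diag}(w_1^{-1}I,\dots,w_t^{-1}I)$. Then, for measurable $f_a\ge0$,

$$\mathbb E\prod_af_a(X_a)^{w_a}\le\prod_a\big(\mathbb Ef_a(X_a)\big)^{w_a}.\tag{7}$$

Indices with $w_a=0$ are omitted. Given the blocks, the vectors $X_a=(\mathbf x_j^+)_{j\in\mathcal V_a}$ are standard, and their joint covariance is a direct sum of copies of $K$ and ones. Hence (7) applies to them for every admissible $w$.

**Lemma 5.** *For $0\le r<M$,*

$$\operatorname{TV}(P_{\sigma,r+1},P_{\sigma,r})\le\sqrt{\frac{\nu^q}{M-r}}+\Big(\frac\nu L\Big)^{\bar q/(1+\bar q)}.$$

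*Proof.* All expectations are under $\mathbb P_{\sigma,r}$. Call the blocks $b>r$ *open*, and call a machine *free* if it is outside the first $r$ blocks. Each group has at least $L+1$ free machines.

*Step 1: averaging over open blocks.* The density of $\mathbb P_{\sigma,r+1}$ with respect to $\mathbb P_{\sigma,r}$ is $1+\sigma\chi_{r+1}$. The open blocks are exchangeable, so it suffices to bound

$$|\mathbb E\,\phi\chi_{r+1}|=\frac1{M-r}\Big|\mathbb E\,\phi\sum_{b>r}\chi_b\Big|\tag{8}$$

for every test $\phi=\phi(Y,\omega)\in[0,1]$.

*Step 2: factorization.* Let $\xi$ consist of $\omega$, all the $-$ candidates, and the positions and coins of the first $r$ blocks. Let $\mathcal F$ be generated by $\xi$, the vectors $X_1,\dots,X_t$, and the positions of the open blocks.

Given $\mathcal F$, the free coins are independent and uniform. The pairs (free coins of group $a$, $U_a$) are then independent across $a$, and the law of the $a$th pair depends only on $(\xi,X_a)$. For free $j,k\in\mathcal V_a$, define

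$$\mu_j=\mathbb E[e_j\mid\mathcal F,U_a],\qquad G_a(j,k)=\mathbb E[\mu_j\mu_k\mid\mathcal F].$$

The matrix $G_a$ is a function of $(\xi,X_a)$ alone. In particular, it does not depend on the positions of the open blocks.

Let $j_{ba}$ be the machine of block $b$ in group $a$. For open $b$,

$$\mathbb E[\chi_b\mid\mathcal F,U_1,\dots,U_t]=\prod_a\mu_{j_{ba}}.$$

Since $\phi$ is determined by $\mathcal F$ and the $U_a$, the Cauchy–Schwarz inequality and conditional independence give

$$\Big|\mathbb E\,\phi\sum_{b>r}\chi_b\Big|^2\le\mathbb E\Big(\sum_{b>r}\prod_a\mu_{j_{ba}}\Big)^2=\sum_{b,b'>r}\mathbb E\prod_aG_a(j_{ba},j_{b'a}).\tag{9}$$

*Step 3: the spectrum of $G_a$.* Fix a realization of $\mathcal F$. For a real vector $u$, Jensen's inequality gives

$$u^TG_au\le\mathbb E\Big[\Big(\sum_ju_je_j\Big)^2\,\Big|\,\mathcal F\Big]=\|u\|^2.$$

Thus $0\preceq G_a\preceq I$. Under the same conditional law, Pinsker's inequality gives $G_a(j,j)\le2I(e_j;U_a)$. The free coins are independent, so these mutual informations sum to at most $B$. Therefore

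$$|G_a(j,k)|\le1,\qquad\sum_{j,k}G_a(j,k)^2\le\operatorname{tr}G_a\le2B.\tag{10}$$

*Step 4: terms with $b=b'$.* Let $w$ be optimal in (4). Let $\mathbb E_a$ denote integration over a standard Gaussian $X_a$ with $\xi$ fixed. Since $w_a\le1$, we have $G_a(j,j)\le G_a(j,j)^{w_a}$. Applying (7) conditionally on $\xi$ and the block positions gives

$$\mathbb E\prod_aG_a(j_{ba},j_{ba})\le\mathbb E\prod_a\big(\mathbb E_aG_a(j_{ba},j_{ba})\big)^{w_a}.$$

Given $\xi$, the indices $j_{b1},\dots,j_{bt}$ are independent and uniform on the free machines of their groups. By Jensen's inequality and (10), the right side is at most $\prod_a(2B/L)^{w_a}=\nu^q$.

*Step 5: terms with $b\ne b'$.* Take $w'$ from Lemma 1(c). Since $2w'_a\le1$, we have $|G_a(j,k)|\le(G_a(j,k)^2)^{w'_a}$. Inequality (7) bounds the term by

$$\mathbb E\prod_a\big(\mathbb E_aG_a(j_{ba},j_{b'a})^2\big)^{w'_a}.$$

Given $\xi$, the pairs $(j_{ba},j_{b'a})$ are independent across $a$, and each is uniform on at least $L^2$ ordered pairs. By Jensen's inequality and (10), the term is at most

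$$\prod_a(2B/L^2)^{w'_a}=(\nu/L)^{2\bar q/(1+\bar q)}.$$

The sum in (9) is therefore at most $(M-r)\nu^q+(M-r)^2(\nu/L)^{2\bar q/(1+\bar q)}$. Substituting into (8) proves the lemma. ∎

### B. Detection

**Theorem 3.** *There is $c>0$ such that the following hold for $1\le T\le cd$.*

*(a) If $t\ge3$, then $N^*=\tilde\Theta(dT^{-1/q})$.*

*(b) If $t=2$ with correlation $\rho$, then*

$$N^*=\tilde\Theta\Big(\min\Big\{\frac{d}{T^{(1+|\rho|)/2}},\ \frac{d^2}{T^2}\Big\}\Big).$$

*(c) Among digital schemes, the least number of channel uses is $\tilde\Theta(dT^{-1/q})$ for every $t\ge2$.*

*Proof.* Theorems 1 and 2 give the upper bounds. For the lower bounds take $M=2^{t+7}T$, which is at most $L$ when $c$ is small.

Under $\mathbb P_{-,M}$, no block has all coins equal to $+1$, so $\mathcal H_0$ holds. Under $\mathbb P_{+,M}$, the number of such blocks is binomial with mean $256T$, so $\mathcal H_1$ holds with probability at least $0.99$. A successful scheme thus has $\operatorname{TV}(P_{+,M},P_{-,M})\ge1/2$. Summing Lemma 5 over $r$ and both signs gives

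$$\frac12\le4\sqrt{M\nu^q}+2M(\nu/L)^{\bar q/(1+\bar q)}.$$

It follows that

$$\nu\ge c\min\big\{M^{-1/q},\ LM^{-1-1/\bar q}\big\}.$$

For $t\ge3$ the first term is the smaller, because $\bar q=q$ and $M\le L$. For $t=2$ the second term is $L/M^2$. Since $N\ge c\nu d/\ln d$ by (6), this proves (a) and (b).

It remains to prove (c) for $t=2$. Call $\omega$ *good* if, given $\omega$ and $Q=I$, all messages are decoded with probability at least $1/2$. The modified scheme decodes with probability at least $0.98$, so $\omega$ is good with probability at least $0.96$.

Fix a good $\omega$. Choose a most likely value of each $W_j$, and let $\alpha_j$ be the probability that $W_j$ differs from it. When $Q=I$, a guess of all messages made independently of them succeeds with probability at most $\exp(-\sum_j\alpha_j)$. Data processing for relative entropy gives

$$B\ge I(W_1,\dots,W_d;Y)\ge\tfrac12\sum_j\alpha_j-\ln2.$$

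Hence $\sum_j\alpha_j\le4B$ for large $d$.

For a block $(j,k)$, let $\Delta$ be the law of $(W_j,W_k)$ under correlation $\rho$ minus its law under independence. All row and column sums of $\Delta$ vanish. Thus $\|\Delta\|_1$ is at most four times the absolute mass of $\Delta$ outside the row and column of the most likely values. By (7), with $w$ optimal,

$$\|\Delta\|_1\le4\big(\alpha_j^{w_1}\alpha_k^{w_2}+\alpha_j\alpha_k\big)\le8\alpha_j^{w_1}\alpha_k^{w_2}.$$

The two machines of a block are independent under $\mathbb P_{-,M}$, and are correlated with probability $1/2$ under $\mathbb P_{+,M}$. Given $\omega$ and the positions, the blocks are independent, and each contributes at most $\|\Delta\|_1/4$ to the total variation between the message laws. Averaging over positions by Jensen's inequality gives

$$\tfrac12\le\operatorname{TV}(P_{+,M},P_{-,M})\le0.04+2M(4B/L)^q.$$

Therefore $B\ge cdT^{-1/q}$, and (c) follows from (6). ∎

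**Remark 2.** In the hard instances, every copy of $K$ is a whole component. The lower bounds therefore also apply to detecting the graph of $K$ as a subgraph. They hold for every sample size and lose only one factor of $\ln d$. If $m$ grows with $d$, they hold for the product $mN$.

### C. Estimation

**Theorem 4.** *Let $F$ be additive, with $\widehat F(K)\ne0$ for some $K\in\mathcal K$, and put*

$$q^*=\max\{\bar q(K):K\in\mathcal K,\ \widehat F(K)\ne0\}.$$

*There is $c>0$ such that, for $d^{-1/2}\le\epsilon\le c$, estimating $F$ within $\epsilon d$ on $\mathcal Q(\mathcal K)$ has*

$$N^*=\tilde\Theta\big(d^{\,1-1/q^*}\epsilon^{-2/q^*}\big).$$

*Proof.* For the upper bound, estimate each count with a nonzero coefficient in (2) to within a small constant multiple of $\epsilon d$. This changes only the constants in the proofs above. Use Theorem 2 for two-vertex motifs and Theorem 1 for the others. Motif $K$ costs $\tilde O(d(\epsilon^2d)^{-1/\bar q(K)})$, and the largest cost occurs at $\bar q(K)=q^*$.

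For the lower bound, take $K$ attaining $q^*$ and $M=\lfloor L\rfloor$. The random models lie in $\mathcal Q(\mathcal K)$. A block whose $+1$ coins form the set $S$ contributes $F(K_S)+(t-|S|)F(1)$ to $F(Q)$. By (1), imposing $\chi_b=1$ shifts the mean of this contribution by $2^{-t}\widehat F(K)$.

The means of $F(Q)$ under $\mathbb P_{+,r}$ and $\mathbb P_{+,0}$ thus differ by $r2^{-t}|\widehat F(K)|$. The block contributions are independent and bounded, so both standard deviations are at most $C\sqrt d\le C\epsilon d$.

Take $r=\lceil C_1\epsilon d\rceil$ with $C_1$ large, and then $c$ small enough that $r\le M/2$. By Chebyshev's inequality, a successful estimator forces $\operatorname{TV}(P_{+,r},P_{+,0})\ge1/2$. Lemma 5 now gives

$$\frac12\le r\sqrt{2\nu^q/M}+r(\nu/L)^{q^*/(1+q^*)}.$$

Hence

$$\nu\ge c\min\Big\{(\epsilon^2d)^{-1/q},\ \epsilon^{1/q^*-1}(\epsilon^2d)^{-1/q^*}\Big\}\ge c(\epsilon^2d)^{-1/q^*},$$

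where we used $q\ge q^*\ge1$ and $\epsilon\le1\le\epsilon^2d$. Finally, $N\ge c\nu d/\ln d$. ∎

**Remark 3.** An additive parameter can be estimated to every fixed accuracy with a number of uses independent of $d$ if and only if $\widehat F$ vanishes on all listed motifs with at least three vertices. By (2), this means that $F(Q)-dF(1)$ is a sum over pairs of a function of $Q_{jk}$.

## VII. Examples

Suppose that $K^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. The vector of row sums is admissible, since subtracting it from the diagonal leaves a graph Laplacian. Every admissible $w$ satisfies $\sum_aw_a\le\mathbf 1^TK^{-1}\mathbf 1$, so $q=\mathbf 1^TK^{-1}\mathbf 1$.

Let $0<\rho<1$. This formula applies to a clique with all correlations $\rho$. It also applies to a Gaussian tree with edge correlations $\rho$ and degrees at most $1+1/\rho$, whose row sums are $1-\deg(a)\rho/(1+\rho)$. We obtain

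$$q_{\rm clique}=\frac{t}{1+(t-1)\rho},\qquad q_{\rm tree}=1+(t-1)\frac{1-\rho}{1+\rho}.$$

Table I gives the exponent of $d$ in the number of channel uses when $T$ is a small constant fraction of $d$. It uses $\rho=1/4$, the edge correlation in the star experiment of [1].

**Table I.** Exponents for detection at $\rho=1/4$.

| Motif | Signs with independent sampling | Best digital scheme | Best scheme |
|---|---|---|---|
| Single edge | 1/2 | 3/8 | 0 |
| Triangle | 2/3 | 1/2 | 1/2 |
| Path on three vertices | 2/3 | 6/11 | 6/11 |
| Clique on four vertices | 3/4 | 9/16 | 9/16 |
| Star with five leaves | 5/6 | 3/4 | 3/4 |

For a single edge, Theorem 3 places the crossover between the two methods at $T=d^{2/(3-|\rho|)}$. Censored Signs is optimal below this point, and Uncoded Moments is optimal above it.

Finally, let $F$ be the number of edges. Take the path $K_{ab}=\rho^{|a-b|}$ with $t\ge3$, and let $\mathcal K$ consist of its principal submatrices of size at least two. Every nonempty $K_S$ describes a Markov chain with $|S|-1$ edges, so (1) gives $\widehat F(K)=(-1)^t$. Padding admissible vectors with zeros shows that no submatrix has a larger $q$.

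By Theorem 4, estimating the average degree of these forests to a sufficiently small fixed accuracy takes $\tilde\Theta(d^{1-1/q_{\rm tree}})$ uses. The exponent tends to one as $t$ grows. For the same models, Theorem 2 estimates the average number of nonzero entries in a row of $Q$ with $O(1)$ uses.

## VIII. Conclusion

We have determined, up to logarithmic factors, how many uses of a multiple access channel are needed to detect a motif of a GGM, and to estimate an additive parameter when the components come from a finite list. Uncoded transmission gives a polynomial gain for pairwise questions with enough correlated pairs. For every larger motif, sending signs from the machines with extreme samples is optimal, with an exponent given by the semidefinite program (4). The exact logarithmic factors and the effect of feedback remain open.
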